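# Learning Gaussian means with imperfect advice, in every class and every norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with untrusted advice must correct the advice and then check the result. We show that, for Gaussians with known covariance, these two costs essentially add. For every class of means and every measure of advice quality, the sample complexity is the cost of learning with *trusted imperfect* advice plus the cost of checking *untrusted perfect* advice. This holds up to a subpolynomial factor, constant factors in the accuracy, and a small enlargement of the class, which we prove is necessary. We also give an adaptive learner for error measured in an arbitrary norm.

Both results follow from a general theorem on tolerant testing. Suppose $n$ samples distinguish the mean $0$ from the $\rho$-neighbourhood of an arbitrary set $\Theta$. Then $n\cdot(n\rho^2)^{o(1)}$ samples distinguish the whole ball of radius $\rho/2$ from $\Theta$. The overhead depends neither on $\Theta$ nor on the dimension.

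## 1 Introduction

Learning $N(\mu,I_d)$ to total variation distance $\varepsilon$ amounts to estimating $\mu$ to Euclidean error $\Theta(\varepsilon)$, and takes $\Theta(d/\varepsilon^2)$ samples. Bhattacharyya, Choo, George John and Gouleakis [BCGG24] showed that a prediction $\tilde\mu$ can reduce this cost without being trusted. For $\eta\le 1/4$, their algorithm is correct for every $\mu$ and uses $\tilde O(d^{1-\eta}/\varepsilon^2)$ samples when $\|\mu-\tilde\mu\|_1<\varepsilon d^{(1-5\eta)/2}$. They also treat covariances, and later product distributions [BCGG25]. Two facts make the saving possible:

1. Perfect advice can be checked by a chi-square test with $O(\sqrt d/\varepsilon^2)$ samples.
2. That test is *tolerant*: it also accepts a mean at Euclidean distance $\varepsilon/2$ from the advice.

The second fact is a computation about one statistic. Other tests are needed when the mean is known to be structured, or when error is measured in a weaker norm. For $\ell_4$ error, for example, the chi-square test costs as much as learning from scratch. An optimal test for such a problem need not be tolerant. With $n$ samples, it is only guaranteed to accept means within $O(1/\sqrt n)$ of the advice. Correcting the advice to that accuracy typically *multiplies* the two costs. This raises the following question.

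> **Correcting and Checking Advice:** For an arbitrary class of Gaussians, or an arbitrary error norm, does using imperfect advice cost more than correcting trusted advice plus checking perfect advice?

**Notation.** We write $|x|$ for the Euclidean norm, $B(\rho)$ for the closed Euclidean ball about $0$, and $\Theta^\rho=\Theta+B(\rho)$. The orthogonal projection onto $W$ is $P_W$, and $g$ is a standard Gaussian vector. Samples come from $N(\mu,I_d)$, to which any known covariance reduces by a linear map. Put
$$\Lambda(z)=\exp\big(C\log^{3/4}(2+z)\big)=z^{o(1)}\quad(z\to\infty),$$
where the absolute constant $C$ may change between occurrences.

### 1.1 Our main results

Let $\mathcal M\subseteq\mathbb R^d$ be the class of possible means. Let $\emptyset\ne\mathcal A\subseteq\mathcal M$ be the means for which the advice counts as good. In [BCGG24], $\mathcal M=\mathbb R^d$ and $\mathcal A$ is an $\ell_1$ ball about $\tilde\mu$.

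An algorithm outputs either an estimate or $\mathsf{Fail}$, after which one can run an advice-free learner. Let $\mathrm{Adv}(\mathcal A,\mathcal M,\varepsilon)$ be the least $n\ge1$ for which an $n$-sample algorithm satisfies both conditions below.

- For each $\mu\in\mathcal M$, it outputs an estimate with $|\hat\mu-\mu|>\varepsilon$ with probability at most $0.1$.
- For each $\mu\in\mathcal A$, it outputs $\mathsf{Fail}$ with probability at most $0.1$.

Trusted advice and perfect advice are the special cases
$$\mathrm{Learn}(\mathcal A,\varepsilon)=\mathrm{Adv}(\mathcal A,\mathcal A,\varepsilon),\qquad 
\mathrm{Check}(\mathcal A,\mathcal M,\varepsilon)=\sup_{a\in\mathcal A}\mathrm{Adv}(\{a\},\mathcal M,\varepsilon).$$
Each is a lower bound on $\mathrm{Adv}(\mathcal A,\mathcal M,\varepsilon)$ by definition. Our first result is a converse.

**Theorem 1 (Every class).** *Let $0<\rho\le\varepsilon$ and $V=\mathrm{Check}(\mathcal A,\mathcal M^\rho,\varepsilon)$. Then*
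$$\mathrm{Adv}(\mathcal A,\mathcal M,3\varepsilon)\le 2\,\mathrm{Learn}(\mathcal A,\rho/5)+V\Lambda(V\rho^2).$$

Consider learners that must stay correct when the class is misspecified by a constant fraction of $\varepsilon$. For them, the theorem determines the sample complexity up to the factor $\Lambda$ and constant factors in the radii.

Next, let $\|\cdot\|$ be any norm, scaled so that $\max_{|x|=1}\|x\|=1$. Let $\mathrm{Test}(\Theta_0,\Theta_1)$ be the least $n\ge1$ for which an $n$-sample tester accepts each $\mu\in\Theta_0$, and rejects each $\mu\in\Theta_1$, with probability at least $2/3$. Define
$$k=(\mathbb E\|g\|)^2,\qquad v=\mathrm{Test}(\{0\},\{\mu:\|\mu\|\ge1\}).$$

**Theorem 2 (Every norm).** *Let $\varepsilon,\delta\in(0,1/2)$. For every $\mu$ and every advice $\tilde\mu$, with probability at least $1-\delta$, the algorithm* LearnAndCheck *outputs $\hat\mu$ with $\|\hat\mu-\mu\|\le\varepsilon$ using*
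$$O\!\left(\frac{v\Lambda(v)\log(1/\delta)+\min\{k,\ h\log(d/\delta)\}}{\varepsilon^2}\right)$$
*samples, where $h=\min\{\|\mu-\tilde\mu\|_0,\ \|\mu-\tilde\mu\|_1^2/\varepsilon^2\}$. The algorithm does not know $h$.*

Even perfect advice requires $\Omega(v/\varepsilon^2)$ samples (Section 6). So in every norm, advice that is arbitrarily wrong in $v/\log d$ coordinates is almost as useful as perfect advice.

Both theorems rest on the following result.

**Theorem 3 (Tolerance is almost free).** *Let $\Theta\subseteq\mathbb R^d$, $\rho>0$ and $n=\mathrm{Test}(\{0\},\Theta^\rho)$. Then*
$$\mathrm{Test}(B(\rho/2),\Theta)\le n\,\Lambda(n\rho^2).$$

Tolerant Gaussian testers were known for particular norms. See Ingster [Ing01] and Kania, Manole, Wasserman and Balakrishnan [KMWB25] for $\ell_p$, and [BCGG24] for the Euclidean and Frobenius norms. Work on more general alternative sets [ABDL10, WWG19, APV26] does not treat a ball as the null hypothesis. We know of no earlier tolerance theorem for arbitrary $\Theta$. The Euclidean shape of the ball matters. Constant-ratio tolerance in $\ell_1$ costs nearly as much as learning [KMWB25], as does total variation tolerance for discrete distributions [CJKL22].

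Our results concern sample complexity with known covariance. We make no claim about running time, and we do not know whether $\Lambda$ can be replaced by a constant.

### 1.2 Technical overview

Given Theorem 3, we estimate first and test the estimate afterwards, as in [RV06, ADK15]. The work lies in making an arbitrary tester tolerant.

#### 1.2.1 Approach for the tolerant tester

Rescale so that the given tester uses one sample, and let $r$ be the rescaled radius. We must prevent a mean $x$ with $|x|\le r/2$ from triggering a rejection. Subtracting an estimate of $x$ is too expensive. A random vector of length $r$ in dimension $r^3$ is detectable from one sample, but estimating it takes about $r$ samples. We instead find a subspace containing everything detectable about $x$.

**Theorem 4.** *Let $r\ge2$, and let $x$ have a known, finitely supported law on $B(r)$. From $\Lambda(r)$ samples of $N(x,I_d)$, the algorithm* FindSubspace *finds a subspace $W$ with $\dim W\le r^4\Lambda(r)$ such that, for $g$ independent of $(x,W)$,*
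$$\mathrm{d_{TV}}(P_{W^\perp}x+g,\ g)\le 1/100 .$$

Dimension $r^4$ is exactly what a chi-square test at radius $r$ can afford. We run that test on $W$ and the given tester on $W^\perp$. A minimax argument removes the prior.

#### 1.2.2 Approach for FindSubspace

We first show that a detectable prior has a quadratic witness. This is a matrix $Q$ that carries little information about $x$, yet makes $x^\top Qx$ large. The reason is that the log-likelihood ratio is convex, and a convex function cannot have large low-degree Hermite coefficients unless those of degree at most two are non-negligible. We then sample a witness from the data and project out its range. Each round halves a potential, so $O(\log r)$ rounds suffice.

Several ideas have precedents.

- Our bound for convex functions is in the spirit of the Benjamini–Kalai–Schramm theorem for monotone functions [BKS99]. See [DNS22] for the analogy between monotonicity and convexity.
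- Its proof uses recursive singular value decompositions, as in [DS14], organized like the search for a leaf in a Gomory–Hu tree [GH61]. It also iterates a matrix moment inequality, as in [HP93].
- Our potential is related to low-entropy decompositions of measures [Eld20], and we control selection bias by mutual information as in [RZ16].

**Outline of the paper.** Section 2 collects basic facts, and Section 3 treats convex functions. Section 4 proves Theorem 4. Section 5 deduces Theorems 1–3, and Section 6 gives the lower bounds.

## 2 Preliminaries

We write $I(\cdot\,;\cdot)$ for mutual information and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor.

**Fact 5** ([GSV05, PP09]). *Let $x$ be finitely supported, $Y_t=\sqrt t\,x+g$ and $u(t)=\mathbb E|\mathbb E[x\mid Y_t]|^2$. Then, for $t>0$,*
$$u'(t)=\mathbb E\|\mathrm{Cov}(x\mid Y_t)\|_F^2,\qquad\text{and}\qquad \mathrm{d_{KL}}(Y_1,g)=\tfrac12\int_0^1u(t)\,dt .$$

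**Fact 6** (Parseval's identity for Hermite expansions). *If $f$ and all its derivatives are bounded, then $\mathbb Ef(g)^2=\sum_{i\ge0}\|\mathbb E\nabla^if(g)\|_F^2/i!$.*

**Fact 7** (Donsker–Varadhan). *If $\mathbb E e^{f(q,X)}\le1$ for every fixed $q$, then $\mathbb Ef(Q,X)\le I(Q;X)$.*

**Lemma 8.** *In dimension $m\ge1$, one can distinguish $|\mu|\le r/2$ from $|\mu|\ge r$ with error probability $1/100$ using $O(1+\sqrt m/r^2)$ samples.*

*Proof.* The inner product of two independent averages of $t$ samples has mean $|\mu|^2$ and variance $2|\mu|^2/t+m/t^2$. Compare it with $r^2/2$ and apply Chebyshev's inequality. ∎

**Lemma 9.** *Let $z$ be finitely supported and $Y=z+g$. Let $z'$ be a conditionally independent copy of $z$ given $Y$. Then $I(z;z')\le\mathbb E|\mathbb E[z\mid Y]|^2$.*

*Proof.* Let $\pi$ be the law of $z$. Put $e_z(y)=\exp(\langle z,y\rangle-|z|^2/2)$ and $L=\mathbb E_\pi e_z$. Relative to $\pi\otimes\pi\otimes N(0,I_d)$, the triple $(z,z',Y)$ has density $e_ze_{z'}/L$. Compare it with the triple in which $z,z'$ are independent and $Y=z+z'+g$, which has density $e_ze_{z'}e^{-\langle z,z'\rangle}$. By data processing,
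$$I(z;z')\le\mathbb E\langle z,z'\rangle-\mathbb E\log L(Y).$$
The first term is $\mathbb E|\mathbb E[z\mid Y]|^2$, and $\mathbb E\log L(Y)=\mathrm{d_{KL}}(Y,g)\ge0$. ∎

## 3 Hermite coefficients of convex functions

### 3.1 A tensor decomposition

Fix integers $j\ge2$ and $\ell\ge1$. We consider tensors whose modes consist of a set $J$, with $2\le|J|\le j$, and one extra mode of any dimension. For a set $B$ of modes, flatten $S$ into a matrix with $B$ on one side and all other modes on the other. Let $\|S\|_B$ be its operator norm.

Call $S$ a *$K$-atom* if $\|S\|_F\le1$ and there are distinct $a,b\in J$ and $\tau>0$ such that:

1. $\|S\|_B\le K\tau$ for every $B\subset J$ containing exactly one of $a,b$.
2. Either $\tau=2^{-\ell}$, or the flattening of $S$ along $\{a\}$ has rank at most $\tau^{-2}$.

**Lemma 10.** *Put $L=2^{j+3}$ and $K=8L^j$. Every such tensor with $\|S\|_F\le1$ is a sum of at most $(2^j\ell)^{|J|}$ tensors that are $K^{|J|}$-atoms.*

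*Proof.* We use induction on $|J|$. Throughout, $B$ and $Z$ denote nonempty proper subsets of $J$.

**Peeling.** Start with remainder $R=S$, and run stages $i=0,\dots,\ell-1$. In stage $i$, put $w_B=2^{-i}L^{|B|}$. Visit each $Z$ once. At that visit, flatten $R$ along $Z$ and subtract the part $R_Z$ whose singular values exceed $w_Z/4$. Every piece and every remainder has Frobenius norm at most $1$.

We claim that $\|R\|_B\le w_B$ for all $B$ at the start of each stage, and $\|R\|_B\le2w_B$ during it. This holds at the start of stage $0$. Consider one visit, assuming the claim so far.

The singular value decomposition gives $R_Z=X\circ V$, where $\circ$ contracts a new shared mode. The factor $X$ carries the modes in $Z$ and the singular values. The factor $V$ carries the remaining modes and is an isometry from the new mode. Moreover, $V$ is obtained from $R$ by applying a linear map of norm at most $4/w_Z$ to the modes in $Z$. Hence
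$$\|V\|_B\le 8w_B/w_Z\qquad\text{if }B\cap Z=\emptyset. \tag{1}$$
Let $X'$ be any tensor of the same shape as $X$. If $Z\setminus B$ and $B\setminus Z$ are nonempty, then
$$\|X'\circ V\|_B\le\|X'\|_{Z\setminus B}\,\|V\|_{B\setminus Z}. \tag{2}$$
Indeed, this flattening is a composition of two maps, each tensored with an identity. First, $V$ maps the modes $B\setminus Z$ to the new mode and the modes outside $B\cup Z$. Then $X'$ maps the new mode and $B\cap Z$ to $Z\setminus B$.

Suppose $B$ and $Z$ are nested or disjoint. Each of $R_Z$ and $R-R_Z$ arises from $R$ by an orthogonal projection on the modes in $Z$, and equally by one on the modes outside $Z$. One of these two groups lies entirely on one side of the flattening along $B$. So both tensors have $B$-norm at most $\|R\|_B$.

In all other cases, $\|X\|_{Z\setminus B}=\|R_Z\|_{Z\setminus B}\le2w_{Z\setminus B}$ by the nested case. Then (1) and (2) give
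$$\|R_Z\|_B\le16\,\frac{w_{Z\setminus B}\,w_{B\setminus Z}}{w_Z}=16\,w_BL^{-2|B\cap Z|}\le2^{-j}w_B/4 .$$
So $\|R\|_B$ increases by at most $w_B/4$ over the whole stage. Right after the visit to $B$ it is at most $w_B/4$, so it ends at most $w_B/2$. This proves the claim. We have also shown that $\|R_Z\|_B\le2w_B$ for all $B$.

**The pieces.** Counting the final remainder, there are at most $2^j\ell$ pieces. The final remainder is a $K$-atom with $\tau=2^{-\ell}$. If $Z=\{a\}$, then $R_Z$ is a $K$-atom with $\tau=w_Z/4$ and any $b\ne a$. This settles the case $|J|=2$.

If $|Z|\ge2$, apply the induction hypothesis to $X$, with the new mode as its extra mode. Let $X'$ be a resulting atom, with parameters $a,b,\tau$. Passing to $X'\circ V$ preserves the Frobenius norm, the rank along $\{a\}$, and the $B$-norm for $B\subset Z$. For any other $B$ containing exactly one of $a,b$, the set $Z\setminus B$ also contains exactly one. By (1) and (2), $\|X'\circ V\|_B\le K^{|Z|}\tau\cdot8L^j$. So $X'\circ V$ is a $K^{|J|}$-atom, and the count follows. ∎

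### 3.2 Degree two controls the higher degrees

**Lemma 11.** *Let $F:\mathbb R^d\to\mathbb R$ be smooth and convex, with bounded derivatives of every positive order. Put $M=\nabla^2F(g)$, $H=\mathbb EM$ and $T_j=\mathbb E\nabla^jF(g)$. For all integers $j\ge2$ and $\ell\ge1$,*
$$\|T_j\|_F^2\le2^{Cj^3}\ell^{2j}\,\big(\mathbb E\|M\|_F^2\big)^{1/2}\big(\|H\|_F+2^{-\ell}\,\mathrm{Tr}\,H\big).$$

*Proof.* The case $j=2$ follows from Jensen's inequality. Let $j\ge3$ and $T_j\ne0$. Apply Lemma 10 to $T_j/\|T_j\|_F$, with an extra mode of dimension one. Let $S$ be one of the atoms, with parameters $a,b,\tau$.

Write $g=(g_1+\dots+g_{j-2})/\sqrt{j-2}$ with independent standard Gaussians $g_i$. Contract the modes of $S$ other than $a,b$ with $g_1,\dots,g_{j-2}$. This gives a matrix $U$, with rows indexed by mode $a$. Since $T_j$ is symmetric, Gaussian integration by parts gives
$$\langle S,T_j\rangle=(j-2)^{(j-2)/2}\,\mathbb E\langle U,M\rangle. \tag{3}$$

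For a matrix $A$, write $\|A\|_4^4=\|A^\top A\|_F^2$. For independent standard normals $\gamma_i$, Wick's formula gives
$$\mathbb E\Big\|\sum_i\gamma_iA_i\Big\|_4^4=\Big\|\sum_iA_iA_i^\top\Big\|_F^2+\Big\|\sum_iA_i^\top A_i\Big\|_F^2+\sum_{i,i'}\mathrm{Tr}\big((A_iA_{i'}^\top)^2\big).$$
The third term is at most the second. The first two are $\|\cdot\|_4^4$ of the horizontal and vertical concatenations of the $A_i$. Apply this to each $g_i$ in turn. Every resulting matrix is a flattening of $S$ that separates $a$ from $b$. Since $\|S\|_F\le1$,
$$\mathbb E\|U^\top U\|_F^2\le3^{j}(K^j\tau)^2. \tag{4}$$

Let $P$ project onto the span of $S$ in mode $a$, so that $PU=U$. Convexity gives $M\succeq0$, and therefore
$$\langle U,M\rangle=\langle UM^{1/2},PM^{1/2}\rangle,\qquad \|UM^{1/2}\|_F^2\le\|U^\top U\|_F\|M\|_F .$$
By Cauchy–Schwarz and (4),
$$(\mathbb E\langle U,M\rangle)^2\le3^{j/2}K^j\big(\mathbb E\|M\|_F^2\big)^{1/2}\,\tau\,\mathrm{Tr}(PH).$$
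The second property of atoms gives $\tau\,\mathrm{Tr}(PH)\le\|H\|_F+2^{-\ell}\,\mathrm{Tr}\,H$. Finally, $\|T_j\|_F$ is the sum of $\langle S,T_j\rangle$ over at most $(2^j\ell)^j$ atoms, and (3) completes the proof. ∎

## 4 Finding the subspace

**Definition 12.** Let $x$ be finitely supported. A *witness* for $x$ is a finitely valued random matrix $Q$, jointly distributed with $x$, such that $0\preceq Q\preceq I_d$. For $s>0$, put
$$\mathrm{val}_s(Q)=s\,\mathbb E[x^\top Qx]-\mathbb E\|Q\|_F^2-I(Q;x),\qquad\Psi_s(x)=\sup_Q\mathrm{val}_s(Q).$$

The potential $\Psi_s(x)$ depends only on the law of $x$ and is nondecreasing in $s$. If $|x|\le r$, then $0\le\Psi_s(x)\le sr^2$.

### 4.1 A detectable prior has a witness

**Lemma 13.** *For each $r\ge2$ there is $s_*\in[1,\Lambda(r)]$ with the following property. If $x$ is finitely supported on $B(r)$ and $\Psi_{s_*}(x)\le1$, then $\mathrm{d_{TV}}(x+g,g)\le1/200$.*

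*Proof.* **Parameters.** Put $D=1+\lceil\log^{1/4}r\rceil$ and $\ell=\lceil C_1\log r\rceil$. Let $A=2^{CD^3}\ell^{2D}$, with $C$ from Lemma 11, and set
$$A'=4(1+D^3A^2),\quad t_0=2\cdot10^4A',\quad t_1=t_0(10^4r^2)^{2/D},\quad s_*=(2A'+3)t_1 .$$
Then $\log s_*=O(D^3+D\log\ell+(\log r)/D)$, with an implied constant independent of $C_1$. So we can fix an absolute constant $C_1$ for which $2^{-\ell}t_1r^2\le1$. With this choice, $s_*\le\Lambda(r)$.

**A scale of moderate growth.** Suppose $\mathrm{d_{TV}}(x+g,g)>1/200$. By Pinsker's inequality and Fact 5, $10^{-4}\le u(t)\le r^2$ for all $t\ge1$. Some $t\in[t_0,t_1]$ satisfies $tu'(t)\le Du(t)/2$, since otherwise $u(t_1)>u(t_0)(t_1/t_0)^{D/2}\ge r^2$.

For this $t$, put $z=\sqrt t\,x$ and $Y=z+g$. The function $F(y)=\log\mathbb E\exp(\langle z,y\rangle-|z|^2/2)$ satisfies the hypotheses of Lemma 11, and
$$m:=\nabla F(Y)=\mathbb E[z\mid Y],\qquad M:=\nabla^2F(Y)=\mathrm{Cov}(z\mid Y).$$
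Write $\bar u=\mathbb E|m|^2=tu(t)$. Then
$$\bar u\ge2A',\qquad\mathbb E\|M\|_F^2=t^2u'(t)\le D\bar u/2,\qquad2^{-\ell}\,\mathrm{Tr}\,M\le1. \tag{5}$$

**Conditioning on $z$.** Put $T_j=\mathbb E[\nabla^jF(Y)\mid z]$ and $H=T_2$. Define
$$G(z)=\mathbb E[M+mm^\top\mid z],\qquad\varphi(\lambda)=\frac{\lambda^2}{1+\lambda},\qquad\Gamma=\mathbb E\,\mathrm{Tr}\,\varphi(G(z)).$$
Since $\mathbb E[mg^\top\mid z]=H$, Bessel's inequality gives $G(z)\succeq H+H^2+T_1T_1^\top$. On $[0,\infty)$, the function $\varphi$ is increasing, with $\varphi(\lambda+\lambda^2)\ge\lambda^2$ and $\varphi(\lambda)\ge\lambda-1$. By monotonicity of eigenvalues,
$$\mathbb E\|H\|_F^2\le\Gamma,\qquad\mathbb E|T_1|^2\le\Gamma+1. \tag{6}$$
Fact 6, applied conditionally on $z$, gives
$$\bar u=\sum_{i\ge0}\frac{\mathbb E\|T_{i+1}\|_F^2}{i!},\qquad\mathbb E\|M\|_F^2=\sum_{i\ge0}i\,\frac{\mathbb E\|T_{i+1}\|_F^2}{i!}.$$
By (5), the terms with $i\ge D$ contribute at most $\bar u/2$ to the first sum. For $1\le i<D$, apply Lemma 11 to $F(z+\cdot)$ and average over $z$. Using Cauchy–Schwarz, (5) and (6),
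$$\frac{\bar u}2\le\Gamma+1+DA\sqrt{D\bar u(\Gamma+1)}\le\frac{\bar u}4+(1+D^3A^2)(\Gamma+1).$$
Thus $\bar u\le A'(\Gamma+1)$. Since $\bar u\ge2A'$, we get $\Gamma\ge1$ and $\bar u\le2A'\Gamma$.

**The witness.** Let $z'$ be a conditionally independent copy of $z$ given $Y$. Then $\mathbb E[z'z'^\top\mid z]=G(z)$, and by symmetry $\mathbb E[zz^\top\mid z']=G(z')$. Take
$$Q=G(z')\,(I_d+G(z'))^{-1}.$$
Then $\mathbb E[z^\top Qz]=\Gamma$ and $\mathbb E\|Q\|_F^2\le\Gamma$. Lemma 9 gives $I(Q;x)\le\bar u\le2A'\Gamma$. Hence
$$\Psi_{s_*}(x)\ge(s_*/t-1-2A')\Gamma\ge2,$$
a contradiction. ∎

### 4.2 Halving the potential

The next lemma shows that witnesses can be given low rank, sampled from data, and removed.

**Lemma 14.** *Let $x$ be finitely supported on $B(r)$, and let $s,\zeta>0$ and $0<\eta<1/3$.*

1. *Some witness $Q$ has $\mathrm{val}_s(Q)\ge\Psi_s(x)-\zeta$, rank at most $s^2r^4/\zeta$, and range inside the span of the support of $x$.*
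2. *Let $Q$ be a witness with $\mathrm{val}_{(1-3\eta)s}(Q)\ge0$. From $\lceil8s/\eta^2\rceil$ samples of $N(x,I_d)$ one can generate a witness $\hat Q$, with the same marginal law as $Q$, such that $\mathrm{val}_s(\hat Q)\ge\mathrm{val}_{(1-3\eta)s}(Q)$.*
3. *Let $Q$ be a witness and let $\Pi$ project onto its kernel. Write $\Psi_s(\Pi x\mid Q)$ for the potential of the conditional law of $\Pi x$ given $Q$. Then $\mathbb E\,\Psi_s(\Pi x\mid Q)\le\Psi_s(x)-\mathrm{val}_s(Q)$.*

*Proof.* **Property 1.** Take a witness $Q_0$ within $\zeta/2$ of the supremum, and let $\Sigma=\mathbb E[xx^\top\mid Q_0]$. The maximizer of $s\langle\Sigma,Q\rangle-\|Q\|_F^2$ over $0\preceq Q\preceq I_d$ is $s\Sigma/2$ with its eigenvalues capped at $1$. It is a function of $Q_0$, so its value is at least that of $Q_0$. Its trace is at most $sr^2/2$. Set its eigenvalues below $\zeta/(2sr^2)$ to zero. This loses at most $\zeta/2$ and gives the rank bound.

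**Property 2.** Put $T=8s/\eta^2$. By averaging the samples and adding noise, form $Y=x+g/\sqrt T$. Using fresh randomness, draw $(x',\hat Q)$ from the conditional law of $(x,Q)$ given $Y$. Then $(x',\hat Q,Y)$ has the law of $(x,Q,Y)$. Consequently
$$I(\hat Q;x',Y)=I(Q;x),\qquad I(\hat Q;x,Y)=I(\hat Q;Y)\le I(Q;x).$$

For a fixed matrix $0\preceq q\preceq I_d$, put $f_q(Y)=Y^\top qY-\mathrm{Tr}(q)/T$. A standard normal $\gamma$ satisfies $\log\mathbb Ee^{a(\gamma^2-1)+b\gamma}\le2a^2+b^2$ for $|a|\le1/4$. Diagonalizing $q$ and taking $\lambda=\eta T/4$, we obtain
$$\log\mathbb E\big[e^{\pm\lambda(f_q(Y)-x^\top qx)}\mid x\big]\le\|q\|_F^2+\lambda\eta\,x^\top qx .$$
Put $c=\mathbb E\|Q\|_F^2+I(Q;x)$, $\alpha=\mathbb E[x^\top Qx]$ and $\hat\alpha=\mathbb E[x^\top\hat Qx]$. Apply Fact 7 once to $(x',Y)$ and once to $(x,Y)$:
$$(1-\eta)\alpha-c/\lambda\le\mathbb Ef_{\hat Q}(Y)\le(1+\eta)\hat\alpha+c/\lambda .$$
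Since $2s/\lambda=\eta$, it follows that
$$(1+\eta)(s\hat\alpha-c)\ge(1-\eta)s\alpha-(1+2\eta)c\ge(1+2\eta)\,\mathrm{val}_{(1-3\eta)s}(Q).$$
Finally, $\mathrm{val}_s(\hat Q)\ge s\hat\alpha-c$.

**Property 3.** For each value of $Q$, choose a witness $Q'$ for the conditional law of $\Pi x$. Generate it from $(Q,\Pi x)$ with fresh randomness. Replacing $Q'$ by $\Pi Q'\Pi$ does not lower its value, so assume that $Q$ and $Q'$ have orthogonal ranges. Then $Q+Q'$ is a witness for $x$. The quadratic forms add, as do the squared Frobenius norms. Also,
$$I(Q+Q';x)\le I(Q;x)+I(Q';\Pi x\mid Q).$$
So $\Psi_s(x)$ is at least $\mathrm{val}_s(Q)$ plus the average conditional value of $Q'$. Take the supremum over $Q'$. ∎

**Algorithm 1: FindSubspace.** Set $\zeta=1/400$, $R=\lceil\log_2(800s_*r^2)\rceil$, $\eta=1/(6R)$ and $s_i=2s_*(1-3\eta)^i$. Start with $W=\{0\}$. For $i=0,\dots,R-1$:

1. Let $\xi$ have the conditional law of $P_{W^\perp}x$ given the matrices $\hat Q$ generated so far.
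2. If $\Psi_{s_{i+1}}(\xi)\le(\Psi_{s_i}(\xi)+\zeta)/2$, skip to the next round.
3. Choose a witness $Q$ for $\xi$ by Lemma 14(1), with $s=s_{i+1}$.
4. Generate $\hat Q$ by Lemma 14(2), with $s=s_i$. Use fresh samples whose components in $W$ are replaced by independent standard Gaussian noise.
5. Add the range of $\hat Q$ to $W$.

*Proof of Theorem 4.* **Correctness.** Consider a round that is not skipped. Since $\Psi_{s_i}\ge\Psi_{s_{i+1}}$, we have $\Psi_{s_{i+1}}(\xi)>\zeta$, so Lemma 14(2) applies. The range of $\hat Q$ is orthogonal to the current $W$. The new residual is therefore $\Pi\xi$, where $\Pi$ projects onto the kernel of $\hat Q$. By Lemma 14,
$$\mathbb E\,\Psi_{s_{i+1}}(\Pi\xi\mid\hat Q)\le\Psi_{s_i}(\xi)-\Psi_{s_{i+1}}(\xi)+\zeta\le\frac{\Psi_{s_i}(\xi)+\zeta}2 .$$
A skipped round satisfies the same final bound. After $R$ rounds, the expected potential at scale $s_R$ is thus at most $2^{-R}\cdot2s_*r^2+\zeta\le1/200$.

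Bernoulli's inequality gives $s_R\ge s_*$. By Markov's inequality, the final conditional law has $\Psi_{s_*}\le1$ except with probability $1/200$. Lemma 13 and convexity of total variation give $\mathrm{d_{TV}}(P_{W^\perp}x+g,g)\le1/100$.

**Samples and dimension.** The algorithm uses $O(s_*R^3)\le\Lambda(r)$ samples, and $\dim W\le1600Rs_*^2r^4\le r^4\Lambda(r)$. ∎

## 5 Tolerant testing and learning with advice

### 5.1 The tolerant tester

*Proof of Theorem 3.* Repeat the given tester to get error probability $1/100$ with $n_1=O(n)$ samples. The sample mean is sufficient. After scaling the space by $\sqrt{n_1}$, we therefore have a one-sample tester $\psi$ for $\{0\}$ against $\Theta^r$, where $r=\rho\sqrt{n_1}$. Each rescaled sample costs $n_1$ original samples.

If $r\le1/10$, then $\mathrm{d_{TV}}(\mu+g,g)\le1/40$ for $\mu\in B(r/2)$, so $\psi$ itself suffices. Otherwise, fix a finitely supported prior on $B(r/2)$ and run the following tester, with fresh samples at each step.

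**Algorithm 2: ProjectAndTest.**

1. Obtain $W$ from FindSubspace, with radius $\max\{r,2\}$.
2. Use Lemma 8 to test $|P_W\mu|\le r/2$ against $|P_W\mu|\ge r$.
3. Draw a sample $Y$ and run $\psi$ on $P_{W^\perp}Y+P_Wg$.
4. Accept if both tests accept.

**Sample complexity.** The tester uses at most $m=\Lambda(r)$ rescaled samples, a bound independent of the prior. This is at most $n\Lambda(n\rho^2)$ original samples.

**Correctness for one prior.** Fix $\mu\in\Theta$ and condition on $W$. If $|P_W\mu|\ge r$, step 2 rejects with probability at least $0.99$. Otherwise $P_{W^\perp}\mu\in\Theta^r$, and step 3 rejects with probability at least $0.99$. If instead $\mu$ is drawn from the prior, Theorem 4 shows that the tester accepts with probability at least $0.97$.

**Removing the prior.** Let $\mathcal N\subset B(r/2)$ be a finite $1/(100\sqrt m)$-net. Consider all $m$-sample testers that reject each point of $\Theta$ with probability at least $0.99$. Their vectors of acceptance probabilities on $\mathcal N$ form a convex set.

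This set meets $[0.96,\infty)^{\mathcal N}$. Otherwise a separating hyperplane would give a prior on $\mathcal N$ under which every such tester accepts with probability at most $0.96$. So a single tester accepts every point of $\mathcal N$ with probability at least $0.96$. Moving the mean by $1/(100\sqrt m)$ changes the law of $m$ samples by at most $1/200$ in total variation. This tester therefore works on all of $B(r/2)$. ∎

### 5.2 Every class

*Proof of Theorem 1.* Fix $a\in\mathcal A$. Run the $V$-sample algorithm for $(\{a\},\mathcal M^\rho,\varepsilon)$, and accept if it outputs a point within $\varepsilon$ of $a$. This accepts $\mu=a$ with probability at least $0.8$. It rejects each $\mu\in\mathcal M^\rho$ with $|\mu-a|>2\varepsilon$ with probability at least $0.9$.

Apply Theorem 3 to $\Theta=\{\mu-a:\mu\in\mathcal M,\ |\mu-a|>3\varepsilon\}$, and reduce the error probability to $1/100$. We get a tester $\psi_a$ that uses $V\Lambda(V\rho^2)$ samples. It accepts means within $\rho/2$ of $a$, and rejects means in $\mathcal M$ farther than $3\varepsilon$ from $a$.

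Now run the trusted learner for $\mathcal A$ at accuracy $\rho/5$. Choose a point $a$ within $\rho/4$ of its output from a fixed countable dense subset of $\mathcal A$. Output $a$ if $\psi_a$ accepts fresh samples. If any step fails, try once more, and then output $\mathsf{Fail}$.

For $\mu\in\mathcal M$, a wrong estimate has probability at most $0.02$. For $\mu\in\mathcal A$, each attempt produces $|a-\mu|\le\rho/2$ with probability at least $0.8$. So $\mathsf{Fail}$ has probability at most $0.21^2<0.1$. ∎

### 5.3 Every norm

By scaling, $\lceil4v/\varepsilon^2\rceil$ samples distinguish $0$ from $\{\|\mu\|\ge\varepsilon/2\}$. Since $\|\cdot\|\le|\cdot|$, this set contains the Euclidean $\varepsilon/2$-neighbourhood of $\{\|\mu\|\ge\varepsilon\}$. Theorem 3 therefore distinguishes $|\mu|\le\varepsilon/4$ from $\|\mu\|\ge\varepsilon$ with $v\Lambda(v)/\varepsilon^2$ samples.

**Algorithm 3: LearnAndCheck.** For $i=0,1,\dots$, put $n_i=2^i\lceil v\Lambda(v)\log(1/\delta)/\varepsilon^2\rceil$ and do the following.

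1. Let $\bar y$ be the mean of $n_i$ fresh samples. If $n_i\ge(2k+4\log(4/\delta))/\varepsilon^2$, return $\bar y$.
2. Put $\tau=\sqrt{2\log(8d/\delta)/n_i}$. Form $\hat\mu$ from $\tilde\mu$ by using $\bar y_j$ in each coordinate where $|\bar y_j-\tilde\mu_j|>2\tau$.
3. On fresh samples, test $|\mu-\hat\mu|\le\varepsilon/4$ against $\|\mu-\hat\mu\|\ge\varepsilon$, with error probability $\delta2^{-i-3}$. If the test accepts, return $\hat\mu$.

*Proof of Theorem 2.* **Correctness.** The tests err with total probability at most $\delta/4$. By Gaussian concentration, $\|g\|\le\sqrt k+\sqrt{2\log(4/\delta)}$ except with probability $\delta/4$. This covers a return in step 1.

**Sample complexity.** Round $i$ uses $O(n_i)$ samples, including the repetitions of the test. Step 1 thus gives the bound involving $k$.

In any fixed round, $\|\bar y-\mu\|_\infty\le\tau$ except with probability $\delta/4$. On this event, $|\hat\mu_j-\mu_j|\le3\min\{|\mu_j-\tilde\mu_j|,\tau\}$ for every $j$. Hence
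$$|\hat\mu-\mu|^2\le9\min\{\tau^2\|\mu-\tilde\mu\|_0,\ \tau\|\mu-\tilde\mu\|_1\}.$$
This is at most $\varepsilon^2/16$ in the first round with $n_i\ge Ch\log(8d/\delta)/\varepsilon^2$, so the algorithm stops by that round. The three failure probabilities sum to less than $\delta$. ∎

## 6 Lower bounds

### 6.1 The cost of checking

Suppose a learner returns an estimate with $\|\hat\mu-\mu\|>\varepsilon$ with probability at most $0.1$, for every $\mu$. Suppose also that when $\mu=\tilde\mu$, it stops within $n$ samples with probability at least $0.9$. Accept if it stops by then with $\|\hat\mu-\tilde\mu\|\le\varepsilon$. This distinguishes $\mu=\tilde\mu$ from $\|\mu-\tilde\mu\|\ge3\varepsilon$, so rescaling gives $v\le\lceil9n\varepsilon^2\rceil$.

Some vector has $\|x\|=|x|=3\varepsilon$, so a two-point comparison gives $n\varepsilon^2=\Omega(1)$. Thus $n=\Omega(v/\varepsilon^2)$, as claimed after Theorem 2.

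### 6.2 The class must be enlarged

The next result shows that Theorem 1 fails with $\mathcal M$ in place of $\mathcal M^\rho$.

**Theorem 15.** *For every $c\in(0,1)$ and all large $m$, there are finite sets $\mathcal A\subset\mathcal M$ such that*
$$\mathrm{Learn}(\mathcal A,c)=1,\qquad\mathrm{Check}(\mathcal A,\mathcal M,c)=O(\sqrt m/c^2),\qquad\mathrm{Adv}(\mathcal A,\mathcal M,1/3)=\Omega(m).$$

*Proof.* By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{\pm1\}^m$ of size $e^{\Omega(m)}$ and minimum distance at least $m/4$. Put $a_\sigma=c\sigma/\sqrt m$ for $\sigma\in\mathcal C$, and let $(e_\sigma)$ be the standard basis of $\mathbb R^{\mathcal C}$. Define
$$\mathcal A=\{(a_\sigma,0):\sigma\in\mathcal C\},\qquad\mathcal M=\mathcal A\cup\{(a_\sigma,e_\sigma):\sigma\in\mathcal C\}.$$
Outputting $0$ learns $\mathcal A$ to accuracy $c$. Distinct $a_\sigma$ are at distance at least $c$. To check $(a_\sigma,0)$, it therefore suffices to apply Lemma 8 to the first block, centred at $a_\sigma$, and to coordinate $\sigma$ of the second block.

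For the last bound, draw $\sigma$ uniformly. An $n$-sample learner distinguishes the mixture with means $(a_\sigma,0)$ from the mixture with means $(a_\sigma,e_\sigma)$ with advantage at least $0.7$. The first block $y$ of the data has the same law in both. Let $p_y$ be the posterior of $\sigma$ given $y$. Given $y$, the chi-square divergence between the laws of the second block is
$$(e^n-1)\sum_\sigma p_y(\sigma)^2\le e^n\max_\sigma p_y(\sigma).$$
Let $L_\sigma$ be the likelihood ratio of $y$ under mean $a_\sigma$ against mean $0$, and let $\mathbb E_0$ denote expectation under mean $0$. Then
$$\mathbb E\max_\sigma p_y(\sigma)=\frac{\mathbb E_0\max_\sigma L_\sigma}{|\mathcal C|}\le\frac{(\sum_\sigma\mathbb E_0L_\sigma^2)^{1/2}}{|\mathcal C|}=\frac{e^{nc^2/2}}{\sqrt{|\mathcal C|}}.$$
Since $4\,\mathrm{d_{TV}^2}\le\chi^2$, we get $4(0.7)^2\le e^{2n}/\sqrt{|\mathcal C|}$. Hence $n\ge\frac14\log|\mathcal C|=\Omega(m)$. ∎
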